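# A 1.58-Approximation for Convex Load-Balancing Partitions of a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square is to be split among $m=l^2$ given facilities. Each facility receives a convex subregion, all subregions have the same area, and the average distance from a point to its facility should be minimized. The best earlier approximation factor that we know of is about $9.03$. We give a deterministic $1.58$-approximation with running time $O(m\log^{O(1)}m)$. It uses a fixed table, and its hidden constant is very large. For sufficiently large $m$, the guarantee holds even against partitions into nonconvex subregions. We also show that the grid algorithm of Carmi and Katz is a $2.39$-approximation on every rectangle formed by a grid of $m$ equal squares.

## 1 Introduction

Suppose that demand is spread uniformly over a planar region $R$ and is served by facilities $p_1,\dots,p_m$. Sending every client to the nearest facility minimizes travel, but may overload some facilities. In a *load-balancing partition*, facility $p_i$ is responsible for a subregion $R_i$ of area $area(R)/m$. The cost is the sum, over all $i$, of the average distance from $p_i$ to $R_i$.

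If the shapes are unrestricted, this is an optimal transportation problem. It is solved by an additively weighted Voronoi diagram [4] and can be approximated arbitrarily well [2]. The resulting subregions, however, need not be convex.

For convex subregions, Carmi and Katz [6] cut a rectangle into $m$ equal squares and matched the squares to the facilities. They proved that this division, GRID-MIN-SUM, has approximation factor $8+\frac32\sqrt{2\pi}\approx11.76$. Aronov, Carmi and Katz [4] obtained $8+\sqrt{2\pi}$, and Abu-Affash and Katz [1] lowered this further. Dumitrescu, Jiang and Tóth [7] reached $9.0344$, which is the best bound we are aware of. These analyses compare the diameter of a convex set with the average distance from its Fermat-Weber center, and the constant in that comparison is now known exactly [7].

We work with the unrestricted optimum instead. Let $\rho$ be the worst-case factor by which convexity increases the optimal cost in large squares. We describe a division, BLOCK-MIN-SUM, that is a $(\rho+\varepsilon)$-approximation for a square with $m=l^2$ facilities, and that can be computed in near-linear time for each fixed $\varepsilon>0$. We then prove that $\rho\le1.577$ by playing a randomly shifted grid against a power diagram with random sites. This gives the factor $1.58$. Along the way we obtain the factor $2.39$ for GRID-MIN-SUM, on all the rectangles considered in [6].

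## 2 The Algorithm

We scale so that each subregion has area 1. Thus $R$ is a rectangle with integer sides and area $m$, and we denote its shorter side by $l$. The facilities may lie anywhere in the plane. Running times refer to the real RAM.

A *division* is a partition of $R$ into measurable sets $R_1,\dots,R_m$ of area 1, and its cost is $\sum_i\int_{R_i}|x-p_i|\,dx$. Let $\mathsf{opt}$ be the infimum cost of a division into convex sets, and let $\mathsf{free}\le\mathsf{opt}$ be the infimum over all divisions. The value $\mathsf{free}$ is unchanged if a point may be shared fractionally among facilities, since tiny squares can be split in the required proportions. Put
$$\rho_k=\sup\frac{\mathsf{opt}}{\mathsf{free}},\qquad \rho=\limsup_{k\to\infty}\rho_k ,$$
where the supremum is over all placements of $k^2$ facilities for a $k\times k$ square. Section 2.2 shows that these numbers are finite.

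Let $D$ be the disc of area 1 about the origin, and let $b=1/\sqrt\pi$ be its radius. For every nonincreasing function $\omega$, every point $p$, and every bounded set $A$ of area 1,
$$\int_A\omega(|x-p|)\,dx\le\int_D\omega(|x|)\,dx. \tag{1}$$
The averages of $|x|$ and $|x|^2$ over $D$ are $2/(3\sqrt\pi)$ and $1/(2\pi)$. In particular,
$$\mathsf{free}\ge 2m/(3\sqrt\pi). \tag{2}$$

**Small squares.** Fix an integer $k$ and $\delta>0$. By the Blaschke selection theorem, the convex subsets of a $k\times k$ square form a totally bounded space, with distance the area of the symmetric difference. So there is a finite list $L_k$ of partitions into $k^2$ convex sets of area 1, such that every partition of this kind is within $\delta/k$, piece by piece, of a member of $L_k$.

If $o$ is the center of the square, then $\big||x-p|-|o-p|\big|\le k$ on the square, for every $p$. Replacing a piece by its counterpart therefore changes its cost by at most $\delta$. By trying all members of $L_k$ and all assignments, we find a convex division of cost at most $\mathsf{opt}+\delta k^2$, in time depending only on $k$ and $\delta$. The list does not depend on the facilities, and the algorithm stores it as a table of constants.

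**Large rectangles.** We use two known results.

* *Transportation* (Fox and Lu [8]). For $n$ points in the plane with supplies and demands of equal total, and fixed $\delta>0$, a transportation plan of Euclidean cost at most $1+\delta$ times the minimum can be computed deterministically in $O(n\log^{O(1)}n)$ time.
* *Flow rounding* (see Kang and Payor [10]). Given a fractional flow on $E$ arcs with integer supplies and demands, one can round every arc value up or down, in $O(E\log E)$ time, preserving the supplies and demands and not increasing a given linear cost.

Let $1/\delta$ be an integer, and let $N$ be the constant defined in Step 3, which depends only on $\delta$. Fix an integer $k\ge N/\delta$ with $\rho_k\le\rho+\delta$. For $l\ge k^3$, the division BLOCK-MIN-SUM is computed as follows.

1. Cut $R$ into squares of side $\delta$ and concentrate the area of each at its center. Compute a $(1+\delta)$-approximate transportation plan from the facilities to these centers. Spread the demand back over the small squares, obtaining a fractional division.

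2. Consider the $k^2$ integer translates of a grid with spacing $k$. For each translate, call the grid cells contained in $R$ *full blocks*, and cut the rest of $R$ into *unit blocks* of size $1\times1$. The *home* of $p_i$ is the full block containing it, if there is one; cells are taken half-open. Let $a_{iB}$ be the amount of block $B$ served by $p_i$. Keep the translate that minimizes the sum $M$ of the $a_{iB}$ over pairs in which $B$ is not the home of $p_i$.

3. For each block $B$ with center $o_B$, group the facilities with $a_{iB}>0$ according to the function $d_i(y)=|y-p_i|-|o_B-p_i|$. Specifically, evaluate $d_i$ on a fixed $(\delta k/3)$-net of $B$ with $O(\delta^{-2})$ points, and round the values down to multiples of $\delta k/3$. Facilities with the same rounded values form a *class*. Since $|d_i|\le k$, the number of classes has a bound $N$ depending only on $\delta$. Since $d_i$ is 1-Lipschitz, two functions in one class differ by at most $\delta k$ on $B$.

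4. Regard $(a_{iB})$ as a flow from facilities, through nodes (block, class), to blocks. Give the arc carrying $a_{iB}$ the cost $|p_i-o_B|$, plus $2\delta k$ if $B$ is not the home of $p_i$. The other arcs cost nothing. Round the flow, obtaining values $A_{iB}\in\{0,1\}$. Each block $B$ now has exactly $area(B)$ facilities.

5. Divide each full block among its facilities using $L_k$. Give each unit block to its single facility.

All resulting subregions are convex and have area exactly 1. For fixed $\delta$, the running time is $O(m\log^{O(1)}m)$. Step 2 uses the shifting technique of Hochbaum and Maass [9]. The idea of attaining an unknown worst-case gap by solving constant-size instances appears, in another setting, in Raghavendra and Steurer [13].

### 2.1 BLOCK-MIN-SUM is a $(\rho+\varepsilon)$-approximation

Let $c$ be the cost of the fractional division of Step 1. Then $c\le(1+\delta)(\mathsf{free}+\delta m)+\delta m$, which is $(1+O(\delta))\,\mathsf{free}$ by (2).

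The unit blocks have total area at most $4km/l\le4m/k^2$, so there are at most $5m/k^2$ blocks. A random translate of the grid separates points $x$ and $p$ with probability at most $(\sqrt2|x-p|+2)/k$. Hence the best translate has
$$M\le(\sqrt2c+2m)/k+4m/k^2=O(c/k). \tag{3}$$

We next bound the loss in Step 4. Fix a block $B$. For weights $w_i\ge0$ with sum $area(B)$, let $F_B(w)$ be the least cost of serving $B$ fractionally when $p_i$ serves an amount $w_i$. Write $F_B(a)$ and $F_B(A)$ for its values at the weights $a_{iB}$ and $A_{iB}$. Clearly $\sum_BF_B(a)\le c$. Kantorovich duality [14] states that
$$F_B(w)=\max_f\Big\{\int_Bf+\sum_iw_i\min_{y\in B}\big(|y-p_i|-f(y)\big)\Big\},$$
where $f$ ranges over the continuous functions on $B$.

Take $f$ optimal for the weights $A_{iB}$. Put $u_i=\min_B(d_i-f)$ and $\Delta_{iB}=A_{iB}-a_{iB}$. Using the same $f$ for the weights $a_{iB}$ gives
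$$F_B(A)-F_B(a)\le\sum_i\Delta_{iB}\big(|p_i-o_B|+u_i\big).$$
Any two of the $u_i$ differ by at most $2k$. Since $\sum_i\Delta_{iB}=0$, we may subtract a common constant and assume that $|u_i|\le k$. Within a class, the $u_i$ differ by at most $\delta k$. Moreover, the sum of the $\Delta_{iB}$ over a class has absolute value at most 1, because it is the change in flow on a single arc. Therefore
$$\sum_i\Delta_{iB}u_i\le\delta k\sum_i|\Delta_{iB}|+kN.$$

Define $M'$ from $A$ as $M$ was defined from $a$. For each facility $\sum_B\Delta_{iB}=0$, so the absolute change at its home is at most the total absolute change elsewhere. Thus $\sum_{i,B}|\Delta_{iB}|\le2(M+M')$. The rounding does not increase the flow cost, so
$$\sum_{i,B}\Delta_{iB}|p_i-o_B|\le2\delta k(M-M').$$
Summing over the blocks, and using (2), (3) and $k\ge N/\delta$, we get
$$\sum_BF_B(A)\le c+4\delta kM+5Nm/k=(1+O(\delta))\,\mathsf{free}.$$

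By the definition of $\rho_k$, Step 5 serves each block at cost at most $\rho_kF_B(A)+\delta\,area(B)$. The total is $(\rho+O(\delta))\,\mathsf{free}$.

If $R$ is a square of side $l<k^3$, we use the list $L_l$ directly. The cost is then at most $\mathsf{opt}+\delta m=(1+O(\delta))\,\mathsf{opt}$. Since $\rho\ge1$, we have proved the following.

**Theorem 1** *For each fixed $\varepsilon>0$ there are an integer $l_0$ and a deterministic $O(m\log^{O(1)}m)$-time algorithm with the following guarantees. On every square with integer side, it returns a convex division of cost at most $(\rho+\varepsilon)\,\mathsf{opt}$. On every rectangle with integer sides at least $l_0$, it returns a convex division of cost at most $(\rho+\varepsilon)\,\mathsf{free}$.*

### 2.2 Bounding $\rho$ with grids

It remains to show that cheap convex divisions exist. Fix an arbitrary division $R_1,\dots,R_m$, and now let $c$ denote its cost. For $x\in R_i$, write $p(x)=p_i$ and $r(x)=|x-p_i|$.

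Let $C_1,\dots,C_m$ be any partition of $R$ into sets of area 1, and let $C(x)$ be the set containing $x$. Carmi and Katz apply Hall's theorem to the intersection graph of two such partitions. We also keep the areas of the intersections. The matrix with entries $area(R_i\cap C_j)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Hence the best matching of the $C_j$ to the facilities costs at most
$$\sum_{i,j}area(R_i\cap C_j)\int_{C_j}|y-p_i|\,dy=\int_R\int_{C(x)}|y-p(x)|\,dy\,dx. \tag{4}$$

Let $Z$ be the difference of two independent uniform points in a unit square. Its density is $(1-|z_1|)(1-|z_2|)$ on $[-1,1]^2$. Integration gives $\mathbb E|Z|^2=1/3$ and the classical values
$$\mathbb E|Z|=\frac{2+\sqrt2+5\ln(1+\sqrt2)}{15}<0.5215,$$
$$\mathbb E|Z|^{-1}=4\ln(1+\sqrt2)-\tfrac43(\sqrt2-1)<2.9733.$$
When the $C_j$ are the unit grid squares, the triangle inequality bounds (4) by $c+m\,\mathbb E|Z|$. Together with (2), this yields our first explicit factor.

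**Theorem 2** *On every rectangle with integer sides, GRID-MIN-SUM has cost at most $(1+\frac32\sqrt\pi\,\mathbb E|Z|)\,\mathsf{free}<2.39\,\mathsf{free}$.*

From now on $R=[0,l]^2$ and $l$ is large. All asymptotic estimates refer to $l\to\infty$ and are uniform over the facilities and the division. Recall that $m=O(c)$.

We shift the grid at random. Choose $(t_1,t_2)$ uniformly in $[0,1)^2$. Round $t_1$ down to a multiple $t_1'$ of $1/l$, and $t_2$ down to a multiple $t_2'$ of $1/(l-3)$. Place an $(l-3)\times(l-3)$ array of unit squares with its lower left corner at $(1+t_1',1+t_2')$. What remains consists of two vertical strips of length $l$ and two horizontal strips of length $l-3$. Each has integer area and width between 1 and 2, so it can be cut into rectangles of area 1 and diameter less than 3.

Put $g(z)=\mathbb E|z+Z|\ge|z|$. If $y$ is uniform in the cell containing $x$ of the infinite unit grid shifted by $(t_1,t_2)$, then $y-x$ is distributed as $Z$. Rounding the shift moves this cell by $O(1/l)$, except with probability $O(1/l)$, when it moves by $O(1)$. Thus, for $x$ at distance more than 3 from $\partial R$, the inner integral in (4) has expectation $g(x-p(x))+O(1/l)$. For the other points, which have area $O(l)$, it is at most $r(x)+3$. Consequently,
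$$\mathsf{opt}\le\int_Rg(x-p(x))\,dx+O(l). \tag{5}$$

The function $g$ is convex and 1-Lipschitz. It also satisfies
$$g(z)\le\sqrt{|z|^2+1/3}\qquad\text{and}\qquad g(z)\le0.5215+0.7434|z|^2. \tag{6}$$
The first bound is Cauchy-Schwarz. For the second, let $f_e$ be the density of $Z\cdot e$, where $e$ is a unit vector. It is an autocorrelation, so it is even and is largest at 0. The function $t\mapsto\mathbb E|t+Z\cdot e|$ is even and has second derivative $2f_e(t)$. It is therefore at most $\mathbb E|Z\cdot e|+f_e(0)t^2$. Now integrate over the unit circle, using $|z|=\frac14\int|z\cdot e|\,de$:
$$g(z)\le\mathbb E|Z|+\frac14\int f_e(0)(z\cdot e)^2\,de=\mathbb E|Z|+\frac{|z|^2}4\,\mathbb E|Z|^{-1}.$$
The equality holds because $f_e(0)$ is invariant under quarter turns and, in polar coordinates, $\int f_e(0)\,de=2\,\mathbb E|Z|^{-1}$.

### 2.3 Bounding $\rho$ with power diagrams

The bound (5) loses most when points are close to their facilities. Our second construction does well in that case.

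For $\eta\in L^2(R)$ with integral zero, define the negative Sobolev norm
$$\|\eta\|=\sup\Big\{\int_R\varphi\eta\ :\ \varphi\in H^1(R),\ \int_R|\nabla\varphi|^2\le1\Big\}.$$
This is a Hilbert norm. The next lemma is a variant of Peyre's comparison between this norm and quadratic transportation cost [12]. Applying such a comparison to independent samples follows the approach to random matching of Ambrosio, Stra and Trevisan [3].

**Lemma 3** *Let $q_1,\dots,q_m$ be points, let $K_1,\dots,K_m$ be bounded probability densities on $R$, and put $V=\sum_i\int|y-q_i|^2K_i(y)\,dy$. Then*
$$\mathsf{opt}\le\sum_i|p_i-q_i|+V+5\Big\|1-\sum_iK_i\Big\|^2+\frac{5m}{16}.$$

**Proof.** By Aurenhammer, Hoffmann and Aronov [5], any distinct sites can be weighted so that their power cells in $R$ have prescribed areas with sum $area(R)$. We merge coincident sites, and afterwards slice their common cell by parallel lines. This gives numbers $\psi_i$ and a partition into convex sets $C_i$ of area 1, such that the minimum in
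$$\varphi(y)=\min_i\big(\tfrac12|y-q_i|^2-\psi_i\big)$$
is attained by $i$ on $C_i$.

Put $W^2=\sum_i\int_{C_i}|y-q_i|^2\,dy=\int_R|\nabla\varphi|^2$ and $\eta=1-\sum_iK_i$. Integrating the inequality $\psi_i\le\frac12|y-q_i|^2-\varphi(y)$ against $K_i$, we obtain
$$W^2=2\int_R\varphi+2\sum_i\psi_i\le V+2\int_R\varphi\eta\le V+2W\|\eta\|\le V+\frac{W^2}5+5\|\eta\|^2.$$
Thus $\frac45W^2\le V+5\|\eta\|^2$. Assign $C_i$ to $p_i$. The lemma follows from $|y-p_i|\le|p_i-q_i|+\frac45|y-q_i|^2+\frac5{16}$. □

Put $s=21/8$, and let $T=\{x:r(x)>s\}$ be the set of *far* points. Let $S_i=R_i\setminus T$, and let $v_i$ be its area. We associate a site $q(x)$ and a density $K_x$ with each $x\in R_i$.

* If $x\in S_i$, then $q(x)=p_i$ and $K_x$ is uniform on $S_i$. We ignore this case when $v_i=0$.
* If $x\in T$, then $q(x)$ is the point of the segment $xp_i$ at distance $1/2$ from $x$. The density $K_x$ is uniform on $D_x$, the disc of area 1 contained in $R$ whose center is nearest to $x$.

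Choose $x_i$ uniformly in $R_i$, independently for all $i$. We apply Lemma 3 to the sites $q(x_i)$ and the densities $K_{x_i}$. The disc $D_x$ is centered at $x$ unless $x$ is within $b$ of $\partial R$. Hence
$$\mathbb E\Big[\sum_i|p_i-q(x_i)|+V\Big]=\int_{R\setminus T}r^2+\int_T\Big(r-\frac14+\frac1{2\pi}\Big)+O(l). \tag{7}$$

**Lemma 4** *The random function $\eta=1-\sum_iK_{x_i}$ satisfies*
$$\mathbb E\|\eta\|^2\le\frac1\pi\int_T\Big(\ln(2\sqrt\pi\,r)+\frac12\Big)+o(c).$$

**Proof.** By independence,
$$\mathbb E\|\eta\|^2=\|\mathbb E\eta\|^2+\sum_i\int_{x\in R_i\cap T}\ \int_{x'\in R_i,\ r(x')<r(x)}\|K_x-K_{x'}\|^2\,dx'\,dx. \tag{8}$$
Here we wrote each variance as half the mean squared distance between two independent samples. Pairs in $S_i\times S_i$ contribute zero.

*The mean.* Suppose that $\int_R|\nabla\varphi|^2\le1$; we may assume that $\varphi$ is smooth. The contributions of the sets $S_i$ cancel, leaving
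$$\int_R\varphi\,\mathbb E\eta=\int_T\Big(\varphi(x)-\int_{D_x}\varphi\Big)dx.$$
If $D_x$ is centered at $x$, the integrand is $-\mathbb E\int_0^1Y\cdot\nabla\varphi(x+tY)\,dt$, with $Y$ uniform in $D$. By Jensen's inequality, the integral of its square over all such $x$ is at most
$$\mathbb E\int_R(Y\cdot\nabla\varphi)^2\le b^2/4=1/(4\pi).$$
These points therefore contribute at most $\sqrt{area(T)/(4\pi)}$.

The other points lie in the $O(l)$ unit squares along $\partial R$. Each such square, together with its discs $D_x$, lies in a square $\sigma\subseteq R$ of side 5. By the Poincaré inequality it contributes $O(\|\nabla\varphi\|_{L^2(\sigma)})$. The squares $\sigma$ have bounded overlap, so the total is $O(\sqrt l)$. It follows that
$$\|\mathbb E\eta\|^2\le area(T)/(4\pi)+O(l^{3/2}). \tag{9}$$

*The variance in the plane.* Let $\|\cdot\|_0$ be the norm defined with the whole plane in place of $R$. Put $I(K,K')=\iint\ln|y-z|\,K(y)K'(z)\,dy\,dz$. We use three standard facts of potential theory (see [11]).

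* For bounded probability densities of compact support, $2\pi\|K-K'\|_0^2=2I(K,K')-I(K,K)-I(K',K')$.
* If $K$ is uniform on a set of area $v$, then $I(K,K)\ge\frac12\ln v-\lambda$, where $\lambda=\frac14+\ln\sqrt\pi$. This is Riesz's rearrangement inequality; equality holds for a disc.
* The average of $\ln|y-z|$, for $y$ on a circle of radius $t$ about $w$, is $\ln\max(|w-z|,t)$.

Consider a pair $x,x'$ in (8), put $r=r(x)$, and suppose that the discs involved are centered at their points. Then $I(K_x,K_{x'})\le\ln(2r)$. If $x'\in S_i$, this follows from the third fact, since all of $S_i$ is within $2r$ of $x$. If $x'$ is far, apply that fact to the difference of two uniform points of $D$. This difference is rotationally symmetric and has length at most $2b<2r$, while $|x-x'|\le2r$. Therefore
$$\pi\|K_x-K_{x'}\|_0^2\le\ln(2r)+\lambda+\begin{cases}\frac14\ln(1/v_i)&x'\in S_i,\\0&x'\in T.\end{cases} \tag{10}$$
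Without the assumption on the centers, the same bound holds with $\ln(2r+3)$ in place of $\ln(2r)$.

Put $\beta=1-v_i$. The pairs belonging to $i$ in (8) have measure $\beta-\beta^2/2$, and those with $x'\in S_i$ have measure $\beta v_i$. Since $v_i\ln(1/v_i)\le\beta$ and $\lambda>1/2$, the right side of (10) integrates to at most
$$\int_{R_i\cap T}\ln(2r)+\lambda\Big(\beta-\frac{\beta^2}2\Big)+\frac{\beta^2}4\le\int_{R_i\cap T}\big(\ln(2r)+\lambda\big). \tag{11}$$

*The effect of the boundary.* Call a far point $x$ *regular* if $r(x)\le l^{1/3}$ and its distance from $\partial R$ is at least $l^{2/3}$. For such $x$, (10) applies, and $K_x-K_{x'}$ is supported within $O(l^{1/3})$ of $x$.

On the disc $U$ of radius $l^{2/3}$ about $x$, write a test function as $\varphi_0+H$, where $\varphi_0$ vanishes on $\partial U$ and $H$ is harmonic. Their gradients are orthogonal in $L^2(U)$. Extending $\varphi_0$ by zero gives
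$$\int\varphi_0(K_x-K_{x'})\le\|\nabla\varphi_0\|_{L^2(U)}\|K_x-K_{x'}\|_0.$$
By the mean value property, $|\nabla H|=O(l^{-2/3})\|\nabla H\|_{L^2(U)}$ on the concentric disc of half the radius. So $\int H(K_x-K_{x'})=O(l^{-1/3})\|\nabla H\|_{L^2(U)}$. Cauchy-Schwarz now gives
$$\|K_x-K_{x'}\|^2\le\|K_x-K_{x'}\|_0^2+O(l^{-2/3}).$$
By (11), the regular points contribute at most $\frac1\pi\int_T(\ln(2r)+\lambda)+o(m)$ to (8).

For the other far points we use $\|\cdot\|=O(\|\cdot\|_0)$. Indeed, a function of mean zero on a square extends to the plane with its Dirichlet integral multiplied by at most a constant, and by scaling this constant is independent of $l$. Thus, by the general form of (10), the inner integral in (8) is $O(\ln r(x))$. Points with $r>l^{1/3}$ contribute $O(c\,l^{-1/3}\ln l)$. The remaining irregular points have area $O(l^{5/3})$ and contribute $O(l^{5/3}\ln l)$. Both amounts are $o(c)$. Adding (9) completes the proof. □

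In the bound of Lemma 3, (7) and Lemma 4 charge a far point
$$r-\frac14+\frac1{2\pi}+\frac5\pi\Big(\ln(2\sqrt\pi\,r)+\frac12\Big),$$
in addition to the $5/16$ charged to every point. At $r=s$ this expression is less than $6.881<s^2$, and for $r\ge s$ its derivative is less than 2. We conclude that
$$\mathsf{opt}\le\int_Rh(r(x))\,dx+o(c),\qquad h(r)=\frac5{16}+\begin{cases}r^2&r\le s,\\s^2+2(r-s)&r>s.\end{cases} \tag{12}$$

### 2.4 Combining the two bounds

Average (5) and (12) with weights $0.72$ and $0.28$. The resulting integrand is $G(x-p(x))$, where $G(z)=0.72\,g(z)+0.28\,h(|z|)$. We bound $G(z)$ in three ranges of $r=|z|$.

For $r\le b$, the second bound in (6) gives $G(z)\le0.463+0.816r^2$.

For $b\le r\le s$, we have
$$g(z)\le0.5215+0.7434b^2+0.937(r-b).$$
Indeed, this holds at $r=b$ by the second bound in (6). It holds at $r=s$ by the first, since $\sqrt{s^2+1/3}<2.688$ while the right side exceeds $2.689$. Convexity of $g$ gives it in between. In the same range $h(r)\le h(b)+3.19(r-b)$, because $s+b<3.19$. Since $0.72\cdot0.937+0.28\cdot3.19<1.577$, we obtain
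$$G(z)\le0.463+0.816b^2+1.577(r-b).$$

For $r>s$ this inequality persists, as $G$ grows along a ray at rate at most $0.72+0.28\cdot2=1.28$.

Define $\omega(r)=0.463+0.816r^2-1.577r$ for $r\le b$, and $\omega(r)=\omega(b)$ for $r>b$. We have shown that $G(z)\le1.577r+\omega(r)$ everywhere. The function $\omega$ is nonincreasing, so by (1),
$$\int_{R_i}\omega(r(x))\,dx\le0.463+\frac{0.816}{2\pi}-1.577\cdot\frac2{3\sqrt\pi}<0.5929-0.5931<0.$$
Hence $\mathsf{opt}\le(1.577+o(1))\,c$. The division was arbitrary, so $\rho\le1.577$. Theorem 1 with $\varepsilon=0.003$ gives our main result.

**Theorem 5** *Given a square and $m=l^2$ facilities in the plane, a division into $m$ convex subregions of equal area and cost at most $1.58\,\mathsf{opt}$ can be computed deterministically in $O(m\log^{O(1)}m)$ time. For a rectangle of area $m$ whose sides are integers larger than an absolute constant, the algorithm achieves cost at most $1.58\,\mathsf{free}$ within the same time bound.*

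## 3 Concluding Remarks

**Remark 1** No analysis of GRID-MIN-SUM can give a factor below 2. Take the shifted partition of Section 2.2 with $t_1=t_2=1/2$, and place a facility at an integer point nearest to the center of each piece. Then $\mathsf{opt}\le\alpha m+O(l)$, where $\alpha$ is the average distance from the center of a unit square. The average distance from an integer point to an unshifted grid square is at least that from one of its corners, which is $2\alpha$.

**Remark 2** By the definition of $\rho$, the guarantee of Theorem 1 relative to $\mathsf{free}$ is best possible up to $\varepsilon$. Any better upper bound on $\rho$, even a nonconstructive one, improves Theorem 5. We do not know the value of $\rho$, or whether there is an approximation scheme relative to $\mathsf{opt}$. For long rectangles of small width we prove only the factor $2.39$, and we have not treated the fat convex regions studied in [4].

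**Remark 3** The tables make BLOCK-MIN-SUM impractical. A simple alternative for squares is to match the facilities optimally to the randomly shifted partition, in $O(m^3)$ time. Its expected cost is bounded by the right side of (5). By (1), (6) and the Lipschitz property of $g$, this gives an expected factor of at most $1.702+O(1/l)$.
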